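# Minimax Constraint Values in Log-linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A log-linear model is selected by freezing some natural parameters, almost always at zero. We study the frozen values that minimize the worst-case Kullback–Leibler (KL) error. Every model with $m$ frozen parameters admits values with error at most $\log(m+1)$, whatever the number $N$ of states. This bound is sharp, and a fast iteration attains it to any precision. Zero is exactly optimal for many-body approximation of tensors of every size, and it is optimal within a sharp factor of two for unimodular models. In general, however, zero loses a factor of order $\log N$, already for Legendre decomposition of matrices. We construct bases on which zero has error $\Theta(\log N)$ while one common nonzero value has bounded error. This value tends to zero, so convergence of the optimal value to zero does not justify using zero.

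## 1 INTRODUCTION

Log-linear models on partially ordered sets (posets) give a common description of Boltzmann machines and of several tensor decompositions [Sugiyama et al., 2017]. In Legendre decomposition [Sugiyama et al., 2018] and many-body approximation [Ghalamkari et al., 2023], one chooses a set $\mathcal B$ of free natural parameters, sets the others to zero, and projects the input onto the resulting submanifold.

Zhou and Sugiyama [2025] observed that zero is a choice, since other constraint values give parallel submanifolds of the same dimension. They fit one common value to the input and argue that, for many-body approximation of tensors with bounded entries, it tends to zero as the tensor grows. They propose extending the analysis to other log-linear models. This leaves two questions. Which constraint values should a general model use, and how much is lost by using zero?

We address both questions for the worst-case error. Each frozen parameter may have its own value. The values are fixed before the input is seen, since otherwise the error could always be made zero.

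A small example shows what is at stake. Take the poset with a bottom element, a top element and 101 incomparable elements between them, and freeze only the top parameter. The value $0$ gives worst-case error $4.57$, barely below the error $\log 103\approx4.63$ of ignoring the input. The value $100\log100$ gives $\log2\approx0.69$ (Section 5).

The maximal divergence from a given exponential family has been studied since Ay [2002]; see Rauh [2011] and Alexandr and Hoşten [2023]. The closest work is Rauh [2013], which bounds this divergence below in terms of the dimension and finds the optimal reference measure for one constraint on three states. To our knowledge, optimization of the reference measure for a general prescribed model has not been treated.

We obtain three groups of results.

- **A universal bound.** With $m$ frozen parameters, suitable values give error at most $\log(m+1)$. We determine the equality cases and give an algorithm (Theorems 1 and 6).
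- **When zero is justified.** Zero is exactly optimal for many-body approximation, and optimal within a sharp factor of two for unimodular models (Theorems 3 and 4).
- **When zero fails.** For suitable matrix decompositions, zero has error of the largest possible order. A single nonzero value makes the same model optimal, up to an absolute factor, among all $e$-flat submanifolds of its dimension (Theorem 5).

## 2 PRELIMINARIES

### 2.1 FORMULATION

Let $\Omega$ be a poset with $N$ elements and least element $\bot$, and let $\mathcal S$ be the set of positive distributions on it. With $\zeta_v(x)=\mathbf 1[v\le x]$, the natural and expectation parameters are defined by
$$\log P=\sum_{v\in\Omega}\theta_v\zeta_v,\qquad \eta_v(P)=\langle\zeta_v,P\rangle .$$
Our general results hold for any basis $(\zeta_v)$ of $\mathbb R^\Omega$ with $\zeta_\bot\equiv1$, so they cover every $e$-flat submanifold. We write $(\mu_v)$ for the dual basis. For a poset it is given by the Möbius function.

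Split $\Omega\setminus\{\bot\}$ into a decomposition basis $\mathcal B$ and a frozen set $\mathcal C$ of size $m\ge1$. For $c\in\mathbb R^{\mathcal C}$, put
$$\mathcal S_{\mathcal B}^c=\{Q\in\mathcal S\mid\theta_v=c_v\text{ for all }v\in\mathcal C\}.$$
A scalar $c$ stands for the constant vector. The error on an input, the worst-case error and the minimax error are
$$D_c(P)=\min_{Q\in\mathcal S_{\mathcal B}^c}D_{\rm KL}(P,Q),\qquad R(c)=\sup_{P\in\mathcal S}D_c(P),\qquad R^*=\inf_{c\in\mathbb R^{\mathcal C}}R(c).$$
Since $\mathcal S^0_{\mathcal B}$ contains the uniform distribution, $R(0)\le\log N$.

### 2.2 LEGENDRE DECOMPOSITION AND MANY-BODY APPROXIMATION

Legendre decomposition is the case $\Omega=[I_1]\times\dots\times[I_d]$ with the product order, where $[I]=\{1,\dots,I\}$. The $h$-body approximation uses the basis $\mathcal B_h$ of indices $v\ne\bot$ with at most $h$ coordinates different from $1$.

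### 2.3 THE NORMAL SPACE

The normal space of the model is
$$\mathcal N=\{u\in\mathbb R^\Omega\mid\eta_v(u)=0\text{ for }v\in\mathcal B\cup\{\bot\}\}=\operatorname{span}\{\mu_v\mid v\in\mathcal C\}.$$
It has dimension $m$, and its vectors sum to zero. Constraint values correspond bijectively to linear functionals on $\mathcal N$ through
$$\ell_c(u)=\sum_{v\in\mathcal C}c_v\eta_v(u)=\langle u,\log Q\rangle\qquad(Q\in\mathcal S_{\mathcal B}^c).$$

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $H$ is the entropy, and
$$\varphi(t)=t\log|t|,\qquad\varphi(0)=0,\qquad F(u)=\sum_x\varphi(u_x).$$
On $\mathcal N$ we have $F(tu)=tF(u)$ for all real $t$. Put
$$K(c)=\max\{F(u)-\ell_c(u)\mid u\in\mathcal N,\ \|u\|=2\}\ \ge0 .$$
Let $\mathcal Z$ be the set of pairs $(P,Q)$ of distributions, with zeros allowed, such that $P-Q\in\mathcal N$. The following reformulation is due to Rauh [2011]; Appendix A gives a short proof.

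**Lemma 1.** *For every $c$,*
$$R(c)=\max_{(P,Q)\in\mathcal Z}\{H(Q)-H(P)-\ell_c(P-Q)\}=\log\big(1+e^{K(c)}\big).\tag{1}$$

In particular, $R^*\ge\log2$. The function $F$ is the quasi-linear functional of Ribe [1979] from Banach space theory; see also Kalton [1978]. Choosing constraint values therefore means approximating Ribe's functional on a subspace of $\ell_1$ by a linear functional.

## 3 THEORETICAL ANALYSIS

The proofs are in Appendix B. We begin with a formula and a bound for the minimax error of an arbitrary model.

**Theorem 1.** *The infimum $R^*$ is attained, and*
$$R^*=\max\sum_i\lambda_i\big(H(Q_i)-H(P_i)\big)\ \le\ \log(m+1).\tag{2}$$
*The maximum is over finite families $(P_i,Q_i)\in\mathcal Z$ and probability weights $\lambda$ with $\sum_i\lambda_iP_i=\sum_i\lambda_iQ_i$. Moreover, $R^*=\log(m+1)$ if and only if $\mathcal N$ is spanned by the differences of $m+1$ distributions with disjoint supports.*

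The formula is analogous to the redundancy–capacity theorem of universal coding. The bound uses Carathéodory's theorem, as do the logarithmic bounds for approximately convex functions [Dilworth et al., 1999]. It has the following consequence for mutual information.

**Corollary 2.** *If two finite joint distributions $p,p'$ have the same marginals, then*
$$|\mathrm{MI}(p)-\mathrm{MI}(p')|\le\log\big(1+\operatorname{rank}(p-p')\big).$$

Taking $p'$ to be the product of the marginals recovers the known bound $\mathrm{MI}(p)\le\log\operatorname{rank}p$; see Lavi [2026] for other refinements of that bound.

We next ask when zero is a good choice. For many-body approximation, no limit in the tensor size is needed. Call a set of tensors, or a prior, *symmetric* if it is invariant under permuting the indices within each mode.

**Theorem 3.** *For $\mathcal B=\mathcal B_h$ and any tensor size, $c=0$ minimizes $R(c)$ over $\mathbb R^{\mathcal C}$. If $\mathcal K\subset\mathcal S$ is nonempty, compact and symmetric, then $c=0$ is the unique minimizer of $\max_{P\in\mathcal K}D_c(P)$. It is also the unique minimizer of the mean of $D_c(P)$ under any symmetric prior on $\mathcal K$.*

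One admissible $\mathcal K$ consists of the normalizations of tensors with entries in $[a,b]$, the class considered by Zhou and Sugiyama [2025].

Without symmetry, the quality of $c$ is governed by finitely many vectors. A *circuit* is a nonzero vector of $\mathcal N$ with inclusion-minimal support. Put
$$\Gamma(c)=\max\{|F(u)-\ell_c(u)|\mid u\text{ is a circuit},\ \|u\|=2\}.$$
A model is *unimodular* if the nonzero entries of each circuit have equal absolute values. Independence models for two-way tables with structural zeros are examples.

**Theorem 4.** *For every model and every $c$,*
$$\max\{R^*,\Gamma(c)\}\le R(c)\le2R^*+\Gamma(c).$$
*Hence any minimizer of $\Gamma$ satisfies $R(c)\le3R^*$. Unimodular models satisfy $R(0)\le2R^*$, and the factor $2$ cannot be lowered.*

These results suggest that zero might be nearly optimal for every Legendre decomposition. For vectors ($d=1$) it is exactly optimal, by the proof of Theorem 3. For matrices it can fail by the largest possible order.

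**Theorem 5.** *There is an absolute constant $C$ with the following property. Fix an odd integer $q\ge5$. For all large $n$ there are a side length $I=n^{2+o(1)}$, a basis $\mathcal B\supseteq\mathcal B_1$ for $I\times I$ matrices, and a scalar $c_n\sim3\log n/(qn)^2$ such that, with $N=I^2$,*
$$|\mathcal B|+1\le\frac{4N}q,\qquad R(0)\ge\Big(\frac18-o(1)\Big)\log N,\qquad R(c_n)\le C\log q .$$
*Every sequence of scalars $c$ with $R(c)=o(\log N)$ satisfies $c/c_n\to1$.*

Rauh [2013, Theorem 28] proved that every exponential family of dimension $k$ on $N$ states has worst-case error at least $\log(N/(k+1))$. Here this is at least $\log(q/4)$. Thus $\mathcal S_{\mathcal B}^{c_n}$ is optimal up to an absolute factor among all $e$-flat submanifolds of its dimension. The parallel submanifold $\mathcal S_{\mathcal B}^0$ is, up to a constant factor, no better than the uniform distribution.

Fitting the scalar to each input, as Zhou and Sugiyama do, can only improve on $c_n$. Their algorithm, proposed for small and medium-sized data, can therefore give an unbounded gain on large matrices. The inputs showing this gain necessarily have unbounded ratios between entries, because entries in $[a,b]$ give $D_0(P)\le\log(b/a)$.

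The construction has two ingredients. *Pyramids* place a vector with large $F$ in $\mathcal N$. *Plateaus* force any vector that departs from the pyramid's shape to have a norm larger by a logarithmic factor. Only multiples of one shape then contribute much to $F$, and a single constant cancels them.

## 4 SEARCHING ALGORITHM

### 4.1 OPTIMIZATION PROBLEM

By (1), $R$ is convex in $c$, but evaluating it requires a nonconcave maximization. Minimizing $\Gamma$ is a linear program, but it may have exponentially many constraints. The bound of Theorem 1 can nevertheless be attained without solving either problem.

### 4.2 OPTIMIZATION METHOD

Put $a_x=(\mu_v(x))_{v\in\mathcal C}\in\mathbb R^m$ and omit the states with $a_x=0$. We use as reference measure the $\ell_1$ Lewis weights of $\mathcal N$ [Lewis, 1978], computed by the iteration of Cohen and Peng [2015].

**Algorithm 1** Constraint values from Lewis weights

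1. Set $w_x\leftarrow1$ for all $x$.
2. Repeat $t$ times: compute $M=\sum_xa_xa_x^\top/w_x$, then set $w_x\leftarrow(a_x^\top M^{-1}a_x)^{1/2}$ for all $x$.
3. Return $c=\sum_xa_x\log w_x$.

Each iteration takes $O(Nm^2)$ arithmetic operations.

**Theorem 6.** *For every model and every $t\ge1$, the output satisfies*
$$R(c)\le\log(m+1)+2^{-t}\log N .$$
*For many-body approximation, the output is the optimal value $c=0$.*

The weights and the convergence of the iteration are known. The new point is that they attain the sharp constant of Theorem 1.

## 5 EXACT EXAMPLES

**One constraint.** Let $\Omega$ consist of $\bot$, a top element $\top$, and $n\ge2$ incomparable elements between them. Let $\mathcal C=\{\top\}$. Then $\mathcal N$ is spanned by $\mu_\top=(n-1,-1,\dots,-1,1)$, which has norm $2n$. By Lemma 1,
$$R(c)=\log\Big(1+\exp\frac{|(n-1)\log(n-1)-c|}{n}\Big).$$
So $R(0)=\log N-o(1)$, while $c=(n-1)\log(n-1)$ gives $\log2$. On general posets the optimal value can therefore diverge.

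**The factor two.** Fix an odd $k$. For $w\in\mathbb R^{\{0,\dots,n\}}$ with sum zero, form a vector $u$ by listing $w_0$ once and replacing each other $w_i$ by the $k$ entries $w_i,-w_i,\dots,w_i$. Let $\mathcal N$ be the space of these vectors. Its circuits come from vectors $w$ with two nonzero entries, so the model is unimodular. Also $F(u)=F(w)$.

The choice $w=(1,-1/n,\dots,-1/n)$ gives $K(0)\ge2\log n/(k+1)$. Now choose $\ell_c(u)=\frac12w_0\log n$, and normalize so that $\sum_{i\ge1}|w_i|=1$. Using $a\log(1/(na))\le1/(en)$ for the negative entries,
$$F(u)-\ell_c(u)=\varphi(w_0)+\sum_{i\ge1}w_i\log(\sqrt n\,|w_i|)\le\tfrac12\log n+\tfrac2e .$$
Since $\|u\|\ge k$, we get $K(c)\le(\log n+2)/k$. Hence $\liminf_{n\to\infty}R(0)/R^*\ge2k/(k+1)$, which tends to $2$ as $k$ grows.

## 6 CONCLUSION

The zero-value constraint is justified by symmetry, and approximately by unimodularity, but not by the size of the tensor. In general the constraint values can change the worst-case error by a factor of order $\log N$, even when they are all equal and tend to zero. Lewis weights give values that meet the sharp bound $\log(m+1)$. We leave open whether $R^*$ can be approximated within a constant factor in polynomial time.

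## A PROJECTION THEORY AND QUASI-LINEARITY

**Proof of Lemma 1.** Each $P\in\mathcal S$ has a unique $m$-projection $Q^*\in\mathcal S_{\mathcal B}^c$, and $P-Q^*\in\mathcal N$ [Amari, 2016]. For $(P,Q)\in\mathcal Z$, the expression in braces in (1) equals $D_{\rm KL}(P,Q^*)-D_{\rm KL}(Q,Q^*)$. Hence
$$D_c(P)=\max_{Q:\,(P,Q)\in\mathcal Z}\{H(Q)-H(P)-\ell_c(P-Q)\}.\tag{3}$$
Pairs with $P$ positive are dense in the compact set $\mathcal Z$, which gives the first equality.

For $P\ne Q$, put $W=\min(P,Q)$ and write $P=W+sA$ and $Q=W+sA'$, where $A,A'$ are distributions with disjoint supports. Then $u=A-A'$ lies in $\mathcal N$ and has norm $2$. Let $h_2$ be the binary entropy. The standard upper and lower bounds for the entropy of a mixture give
$$H(Q)-H(P)-\ell_c(P-Q)\le h_2(s)+s\big(F(u)-\ell_c(u)\big).$$
For any such $u$ and any $s\in[0,1]$, equality holds when $W=(1-s)A$. Finally, $\max_s\{h_2(s)+sK\}=\log(1+e^K)$. □

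We also use the classical quasi-additivity of $\varphi$ [Ribe, 1979]. For a finitely supported array $z$ on $\mathbb Z^2$, put $\partial_1z(X,Y)=z(X,Y)-z(X-1,Y)$. Define $\partial_2$ likewise, and put $\Delta=\partial_1\partial_2$.

**Lemma 2.** *The following hold with absolute implied constants.*

*(a) $|\varphi(\sum_{i=1}^ka_i)-\sum_i\varphi(a_i)|\le\log(2k)\sum_i|a_i|$.*

*(b) $F(z+z')=F(z)+F(z')+O(\|z\|+\|z'\|)$.*

*(c) $F(z+\partial_1z'+\partial_2z'')=F(z)+O(\|z\|+\|z'\|+\|z''\|)$.*

*Proof.* For $a,b>0$ we have $\varphi(a+b)-\varphi(a)-\varphi(b)=(a+b)h_2(a/(a+b))$. For general signs, two of the numbers $a,b,-a-b$ have the same sign and $\varphi$ is odd, so the absolute defect is at most $(|a|+|b|)\log2$. Adding in pairs for $\lceil\log_2k\rceil$ rounds gives (a). Applying (a) entrywise gives (b). Since $F$ is odd and invariant under translations, (b) gives $F(\partial_iz')=O(\|z'\|)$, and (c) follows. □

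## B PROOFS

### B.1 Theorem 1 and Corollary 2

Take a family as in (2) and average (1) over it. The terms $\ell_c(P_i-Q_i)$ cancel, so every $R(c)$ is at least the sum in (2).

The function $R$ is finite and convex. It tends to infinity with $c$, because $F$ is bounded on the sphere of $\mathcal N$. So it has a minimizer $c^*$.

By (1), $R$ is the maximum of a compact family of affine functions. Its subdifferential at $c^*$ is therefore the convex hull of the vectors $-(\eta_v(P-Q))_{v\in\mathcal C}$ over the maximizing pairs. This subset of $\mathbb R^m$ contains $0$. By Carathéodory's theorem, there are maximizing pairs $(P_i,Q_i)$, $0\le i\le m$, and weights $\lambda$ with $\sum\lambda_iP_i=\sum\lambda_iQ_i=:\bar P$. Thus
$$R^*=\sum_i\lambda_i\big(H(Q_i)-H(P_i)\big)\le H(\bar P)-\sum_i\lambda_iH(P_i)\le H(\lambda)\le\log(m+1).$$

If equality holds throughout, then $\lambda$ is uniform, the $P_i$ have disjoint supports, and every $Q_i$ equals $\bar P$. The $m$ independent vectors $P_i-P_0$ then lie in $\mathcal N$ and span it. Conversely, given such $P_i$, uniform weights and $Q_i=\bar P$ give the value $\log(m+1)$ in (2).

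For the corollary, assume $p\ne p'$ and let $\mathcal N$ be the row space of $p-p'$. Its vectors sum to zero, so it is the normal space of a model. Let $\lambda$ be the common row marginal, and let $P_i,Q_i$ be the normalized nonzero rows of $p,p'$. The sum in (2) is then $\mathrm{MI}(p)-\mathrm{MI}(p')$. Exchanging $p$ and $p'$ gives the other sign. □

### B.2 Theorem 3

The functions $\zeta_v$ with $v\in\mathcal B_h\cup\{\bot\}$ span the sums of functions of at most $h$ coordinates. So $\mathcal N$ is invariant under the group of permutations within modes.

For a group element $\pi$, define $\pi c$ by $\ell_{\pi c}(u)=\ell_c(\pi^{-1}u)$. By (3), $D_c(P)$ is convex in $c$, and $D_{\pi c}(\pi P)=D_c(P)$. Each of the three objectives is therefore convex and invariant.

The group is transitive on $\Omega$. The group average of any $u\in\mathcal N$ is thus constant with sum zero, so it vanishes. Hence the average of $\pi c$ is $0$, and Jensen's inequality shows that $0$ is a minimizer.

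The KL divergence is strictly convex in $(\theta_v)_{v\ne\bot}$, and its minimum over $(\theta_v)_{v\in\mathcal B}$ is attained. So $D_c(P)$ is strictly convex in $c$. It is also continuous in $P\in\mathcal S$, so strict convexity passes to maxima and means over $\mathcal K$. This gives uniqueness. □

For $d=1$ and any basis, $\mathcal N$ consists of the vectors with sum zero on each interval cut out by $\mathcal B$. The same averaging works with the permutations within these intervals.

### B.3 Theorem 4

The lower bound follows from $\Gamma(c)\le K(c)\le R(c)$.

Let $c^*$ be optimal and put $K^*=K(c^*)$. Every circuit satisfies
$$|\ell_{c^*}(u)-\ell_c(u)|\le\big(K^*+\Gamma(c)\big)\|u\|/2 .$$
Every $u\in\mathcal N$ is a sum of circuits whose signs agree with those of $u$ [Rockafellar, 1969]. Their norms add up to $\|u\|$, so the inequality holds on all of $\mathcal N$. Therefore $K(c)\le2K^*+\Gamma(c)$, and
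$$R(c)\le\log\big(1+e^{2K^*+\Gamma(c)}\big)\le2R^*+\Gamma(c).$$

A minimizer of $\Gamma$ has $\Gamma(c)\le\Gamma(c^*)\le R^*$. In a unimodular model $F$ vanishes on circuits, so $\Gamma(0)=0$. Section 5 proves sharpness. □

### B.4 Theorem 5

**Construction.** Put $L=\lceil\log n\rceil$, $J=2n^2L(L+1)$ and $I=qJ$. Let $\rho$ be the $n$-periodic function with $\rho(X)=n-X$ for $X\in[n]$.

Divide the *lines* $i\in[I]$ into groups $X=\lceil i/q\rceil\in[J]$. Give the line $qX$ the type $0$. Give the other $q-1$ lines of the group the types
$$\pm\rho,\ \pm1,\ \dots,\ \pm(q-3)/2 .$$
The label $\alpha(i)$ is the value of the type, where $\pm\rho$ has the value $\pm\rho(X)$. In each group the labels sum to zero, and no value occurs more than three times.

Divide $[J]^2$ into *panels* of size $2n\times2n$. Define $g$ on each panel in local coordinates $(X,Y)\in[2n]^2$. It vanishes outside $[n-1]^2$, and on $[n-1]^2$ it is
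$$g(X,Y)=n-\max(X,Y)\quad\text{(a pyramid panel)},\qquad g(X,Y)=1\quad\text{(a plateau panel)}.$$
A *tile* consists of $L+1$ consecutive panels with the same range of $X$: one pyramid followed by $L$ plateaus. We cover $[J]^2$ with $T=JL/2$ tiles.

A point $(i,j)\in\{0,\dots,I\}^2$ is a *hole* if it lies on the boundary of this square or if
$$\alpha(i)+\alpha(j)=g(\lceil i/q\rceil,\lceil j/q\rceil).$$
Let $\mathcal B\cup\{\bot\}$ consist of the indices $(i+1,j+1)$ for the holes with $i,j<I$. Then $\mathcal B\supseteq\mathcal B_1$, and $|\mathcal B|+1\le3qJ^2+2I\le4N/q$ for large $n$.

Set $U(i,j)=\sum_{x>i,\,y>j}u(x,y)$. This identifies $\mathcal N$ with the arrays $U$ on $\{0,\dots,I\}^2$ that vanish at the holes. We extend all arrays by zero. Then
$$u=\Delta U,\qquad\ell_c(u)=c\sum U\quad\text{for scalar }c .$$

**The constant.** For $w\in\mathbb R^{n-1}$, put $G_w=\sum_kw_k\mathbf 1_{[k]^2}$. The pyramid is $G_{\mathbf 1}$. Since $\Delta G_w=\sum_kw_k(e_1-e_{k+1})\otimes(e_1-e_{k+1})$,
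$$F(\Delta G_w)=\varphi\Big(\sum_kw_k\Big)-\sum_k\varphi(w_k),\qquad\|w\|\le\|\Delta G_w\|\le4\|w\| .$$
Define
$$V=\sum_{k<n}k^2,\qquad c_n=\frac{(n-1)\log(n-1)}{q^2V},\qquad\Psi(w)=F(\Delta G_w)-q^2c_n\sum_kk^2w_k .$$
For $z\in\mathbb R^{n-1}$, let $(\delta z)_X=z_X-z_{X+1}$ for $X\le n-2$, and $(\delta z)_{n-1}=z_{n-1}$. Then $G_{\delta z}(X,Y)=z_{\max(X,Y)}$ on $[n-1]^2$. We claim that
$$\Psi(t\mathbf 1)=0,\qquad\Psi(y)=O(\|y\|\log n),\qquad\Psi(\delta z)=O(\|z\|).\tag{4}$$
The first identity is the choice of $c_n$. The second follows from Lemma 2(a) and $q^2c_n=O(n^{-2}\log n)$. For the third, $F(\Delta G_{\delta z})$ is the value of $F$ on the sequence of successive differences of $z$, which is $O(\|z\|)$ by Lemma 2(c). Also $\sum_kk^2(\delta z)_k=\sum_X(2X-1)z_X=O(n\|z\|)$.

**Lower bound.** Here $q$ is fixed and $n\to\infty$. Define
$$U_0(i,j)=g(\lceil i/q\rceil,\lceil j/q\rceil)-\alpha(i)-\alpha(j)\qquad(1\le i,j<I),$$
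and set $U_0=0$ elsewhere. It vanishes at the holes, so $u_0=\Delta U_0\in\mathcal N$.

Away from the boundary, $\Delta$ annihilates the terms in $\alpha$. Hence the nonzero entries of $u_0$ are those of $\Delta g$, up to $O(I)$ exceptions of size $O(n)$. Note that $In=2qTn/L=o(Tn)$.

In $\Delta g$, a pyramid contributes $4(n-1)$ to the norm and $(n-1)\log(n-1)$ to $F$. A plateau contributes $4$ and $0$. Using also $\sum_i\alpha(i)=0$, we obtain
$$\|u_0\|=(4+o(1))Tn,\qquad F(u_0)=(1+o(1))Tn\log n,\qquad\sum U_0=(1+o(1))q^2TV .$$
Thus every scalar $c$ satisfies
$$R(c)\ge K(c)\ge\big(\tfrac12+o(1)\big)\,\big|1-(1+o(1))\,c/c_n\big|\,\log n ,$$
where the error terms do not depend on $c$. Since $\log N=(4+o(1))\log n$, this proves the bound on $R(0)$ and the last assertion of the theorem.

**Upper bound.** From now on, all implied constants are absolute. Let $u=\Delta U\in\mathcal N$ and put $G(X,Y)=U(qX,qY)$.

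The entry $\Delta G(X,Y)$ is the sum of $u$ over the corresponding $q\times q$ cell. Lemma 2(a) therefore gives $F(u)=F(\Delta G)+O(\|u\|\log q)$. Two lines of type $0$ meet in a hole wherever $g=0$. So within each panel, $G$ is supported on $[n-1]^2$ and $\Delta G$ on $[n]^2$.

For each panel, put $\Lambda=F(\Delta G)-c_n\sum U$, with both terms restricted to that panel. Then
$$F(u)-\ell_{c_n}(u)=\sum_{\text{panels}}\Lambda+O(\|u\|\log q).\tag{5}$$

Fix a panel and use local coordinates, so that its initial edges are the lines $i=0$ and $j=0$. Let $s$ be the sum of $|u|$ over the panel. Let $s_X$ and $s'_Y$ be the parts of $s$ in row group $X$ and in column group $Y$. For a row line $i$ in group $X$ and a column line $j$ in group $Y$, put
$$A(i)=U(qX,0)-U(i,0),\qquad A'(j)=U(0,qY)-U(0,j).$$
The increments of $j\mapsto U(qX,j)-U(i,j)$ are sums of entries of $u$ in row group $X$. Hence
$$j\mapsto U(qX,j)-U(i,j)\ \text{ starts at }A(i)\text{ and has total variation at most }s_X\tag{6}$$
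across the panel. The analogous statement holds for columns. Combining the two gives
$$|G(X,Y)-A(i)-A'(j)-U(i,j)|\le s_X+s'_Y.\tag{7}$$

Let $r_X$ and $p_X$ be the values of $A$ on the lines of types $+\rho$ and $+1$ in group $X$. Put $r=(r_X)_{X<n}$, $p=(p_X)_{X<n}$ and $w=\delta r$.

*Step 1: the linear term.* Let $X\in[n]$. At each of the positions
$$(X,X+n),\qquad(X+n,X),\qquad(X+n,X+n),\tag{8}$$
we have $g=0$, and the two groups have the same value of $\rho$. Lines of opposite types therefore meet there in holes.

Sum (7) over these pairs of lines at the first two positions, for all $X\in[n]$. Each line of the panel occurs once, so $\sum_iA(i)+\sum_jA'(j)=O(qs)$. Summing (7) over all $(i,j)\in[2nq]^2$ now gives $\sum U=q^2\big(\sum G+O(ns)\big)$. Therefore
$$\Lambda=F(\Delta G)-q^2c_n\sum G+O(s).\tag{9}$$

*Step 2: pyramid panels.* Write $G-G_w=E_1+E_2$, where $E_1$ is the part with $Y\le X$ and $E_2$ is the part with $X<Y$.

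For $1\le Y\le X<n$, the row of type $+\rho$ in group $X$ meets the column $qY$ in a hole. So $G(X,Y)$ is a value of the function in (6), while $G_w(X,Y)=r_X$ is its initial value. Hence $|E_1(X,Y)|\le s_X$ and $\|\partial_2E_1\|\le2s$.

By the same argument for columns, $G(\cdot,Y)$ has variation at most $s'_Y$ on $1\le X\le Y$. Since $|G(Y,Y)-r_Y|\le s_Y$, we get $|E_2(X,Y)|\le s_Y+s'_Y$ and $\|\partial_1E_2\|\le5s$.

It follows that $\sum G=\sum G_w+O(ns)$. Moreover,
$$\Delta G=\Delta G_w+\partial_1(\partial_2E_1)+\partial_2(\partial_1E_2),\qquad\|\Delta G\|\le s .$$
Lemma 2(c) and (9) now give
$$\|w\|=O(s),\qquad\Lambda=\Psi(w)+O(s).\tag{10}$$

*Step 3: plateau panels.* Let $G^\circ(X,Y)=p_X$ on $[n-1]^2$, and let it be zero elsewhere. On this square, rows of type $+1$ meet columns of type $0$ in holes. By (6), $|G-G^\circ|(X,Y)\le s_X$ and $\|\partial_2(G-G^\circ)\|\le2s$.

The array $\Delta G^\circ$ consists of two opposite columns, so $F(\Delta G^\circ)=0$. Lemma 2(c) and (9) give
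$$\Lambda=O\big(s+\|p\|\,n^{-1}\log n\big).\tag{11}$$

We next show that, for some real $t$,
$$\|w-p\|=O(s),\qquad\|p-t\mathbf 1\|=O(s).\tag{12}$$
Write $x_X\approx y_X$ when $\sum_X|x_X-y_X|=O(s)$. Let $r'_Y$ be the value of $A'$ on the line of type $-\rho$ in group $Y$. Applying (7) at the holes in (8) gives
$$r_X\approx-r'_{X+n}\approx r_{X+n}\approx-r'_X\qquad(X\in[n]).$$
For $X\le n-2$ we have $\rho(X)-\rho(X+1)=1=g(X,X+1)$. This gives another hole, so
$$p_X\approx G(X,X+1)\approx r_X+r'_{X+1}\approx r_X-r_{X+1}=w_X .$$
Since $\rho(n-1)=1$, (6) shows that $p_{n-1}$ and $w_{n-1}=r_{n-1}$ are both within $s$ of $G(n-1,1)$. This proves the first part of (12).

For the second part, choose $Y\in\{n+1,\dots,2n\}$ with $s'_Y\le s/n$. Let $j$ be its line of type $-1$, and put $t=-A'(j)$. This line meets every row of type $+1$ in a hole, and $G(\cdot,Y)=0$. So (7) gives $|p_X-t|\le s_X+s/n$. Summing over $X<n$ proves (12).

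*Step 4: tiles.* Index the panels of a tile by $k=0,\dots,L$, with the pyramid first, and put $S=\sum_ks^{(k)}$. These panels share their row lines, so (6) gives $\|r^{(k)}-r^{(0)}\|\le S$.

By (10) and (12), all the vectors $w^{(k)}$, and the vectors $p^{(k)}$ with $k\ge1$, then have norm $O(S)$. By (11), the plateaus together contribute
$$O\big(S+SLn^{-1}\log n\big)=O(S).$$

Choose a plateau $k$ with $s^{(k)}\le S/L$. Applying (12) to it gives
$$w^{(0)}=t\mathbf 1+y+\delta z,\qquad\|y\|=O(S/L),\qquad z=r^{(0)}-r^{(k)} .$$
All three summands have norm $O(S)$. Lemma 2(b), (4) and $L\ge\log n$ give
$$\Psi(w^{(0)})=\Psi(t\mathbf 1)+\Psi(y)+\Psi(\delta z)+O(S)=O(S).$$
By (10), the pyramid also contributes $O(S)$.

Summing over the tiles in (5), we obtain $|F(u)-\ell_{c_n}(u)|=O(\|u\|\log q)$ for every $u\in\mathcal N$. Lemma 1 gives $R(c_n)=O(\log q)$. □

### B.5 Theorem 6

**The iteration.** This part follows Cohen and Peng [2015]. The vectors of $\mathcal N$ are $u_x=\langle a_x,z\rangle$ with $z\in\mathbb R^m$. One iteration is therefore the map
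$$\mathcal T(w)_x=\max\Big\{u_x\ \Big|\ u\in\mathcal N,\ \sum_yu_y^2/w_y\le1\Big\}.\tag{13}$$
It is monotone and satisfies $\mathcal T(\lambda w)=\sqrt\lambda\,\mathcal T(w)$. So it contracts the metric $\|\log w-\log w'\|_\infty$ by the factor $1/2$, and it has a unique fixed point $\bar w$.

At the fixed point, $\sum_x\bar w_x=\operatorname{tr}(M^{-1}M)=m$. Since $\mathcal T(w)_x\le\sqrt{w_x}$, we also have $\bar w\le\mathbf 1$.

If $u\in\mathcal N$ and $\kappa^2=\sum_xu_x^2/\bar w_x$, then (13) gives $|u_x|\le\kappa\bar w_x$. Hence $\kappa\le\|u\|\le\sqrt N\|u\|_2$. It follows that $\bar w\le\mathcal T(\mathbf 1)\le\sqrt N\,\bar w$, and by induction
$$\bar w\le\mathcal T^t(\mathbf 1)\le N^{2^{-t}}\bar w.\tag{14}$$

**A scalar inequality.** Write $y^-=\max(-y,0)$. We claim that, for $|y|\le1$,
$$\varphi(y)-y^-\log m\ \le\ \frac{(1-y)(1+my)}{m+1}.\tag{15}$$
For $y\ge0$, the left side is nonpositive and the right side is nonnegative. For $y=-z/m$ with $0<z\le m$, the claim is equivalent to
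$$z\log z-z+1\ge\frac{(z-1)^2}{m+1}.$$
We use the standard inequality $2(z+2)(z\log z-z+1)\ge3(z-1)^2$. It holds because the difference of the two sides vanishes with its derivative at $z=1$ and has second derivative $4(\log z+1/z-1)\ge0$. Since $2(z+2)\le3(m+1)$, the claim follows.

**The error bound.** Let $u\in\mathcal N$ be nonzero, scaled so that $\kappa=1$. Draw $x$ with probability $\bar w_x/m$ and put $Y=u_x/\bar w_x$. Then
$$|Y|\le1,\qquad\mathbb EY=0,\qquad\mathbb EY^2=1/m .$$
The right side of (15) therefore has mean zero, and
$$F(u)-\langle u,\log\bar w\rangle=m\,\mathbb E\varphi(Y)\le m\,\mathbb EY^-\log m=\tfrac12\|u\|\log m .$$

The output of Algorithm 1 has $\ell_c(u)=\langle u,\log\mathcal T^t(\mathbf 1)\rangle$. By (14) and $\sum_xu_x=0$, this differs from $\langle u,\log\bar w\rangle$ by at most $\frac12\|u\|\,2^{-t}\log N$. Hence $K(c)\le\log m+2^{-t}\log N$, and Lemma 1 gives the stated bound.

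For many-body approximation, the map (13) commutes with the transitive group of Section B.2. Every iterate is then constant, so $\ell_c=0$ and $c=0$. □
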